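# The number of phases of optimal vaccination in a large Configuration Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the centralized vaccination problem of Ferreyra, Jonckheere and Pinasco for the large graph limit of an SIR epidemic on a configuration model. They left open whether the optimal control has a single phase. Suppose first that the vaccination rate does not depend on the degree and that the horizon is infinite, and let $\rho$ be the cost of a dose divided by the cost of an infection. We prove that there is at most one phase if $\rho\le1$, and at most $C(1+\min\{R_0,\log\frac{\rho}{\rho-1}\})$ phases if $\rho>1$, with $C$ an absolute constant. Explicit degree distributions, with a small maximal vaccination rate, show that this order is sharp. For degree-proportional vaccination with a large maximal rate, we give a network with degrees 2 and 3 on which no optimal control is bang-bang. Both families of examples persist for long finite horizons.

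**Keywords:** SIR-V · configuration model · optimal control · switching times · singular control

## 1 Introduction

The SIR epidemic on a large configuration model is described by a few differential equations. They were proposed by Volz [17], simplified by Miller [11], and derived rigorously in [5, 7]. Ferreyra, Jonckheere and Pinasco [6] added vaccination during the outbreak and considered a planner with linear costs. They argued that the optimal rate takes only its extreme values, and remarked that they could not prove that vaccination takes place in a single phase.

Mean field models suggest that it does. Under homogeneous mixing and linear costs, the classical solution is to vaccinate at full rate from the start and to stop once [2, 9, 12]. In structured populations, earlier vaccination is better for the final size [1, 15]. For a metapopulation with linear costs, Moschen and Aronna [13] exclude singular arcs and prove that there is at most one switch, from full rate to zero, between consecutive shipments of vaccine.

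Other behavior is known for other problems. Waiting can be optimal when one minimizes the eradication time [3, 14], and singular vaccination controls appear in a model that also includes treatment [10]. We know of no earlier bound, upper or lower, on the number of phases in the problem of [6].

We show that the sparse graph alone can force arbitrarily many phases. This happens with constant parameters, permanent immunity and no shipment constraints. For uniform vaccination we also determine the largest possible number of phases, up to a constant factor.

### 1.1 Organization of the paper and main contributions

In Section 2 we recall the model and reduce it to three equations. Section 3 states the results. The main ones are Theorems 2 and 3, which give matching bounds on the number of phases for uniform vaccination over an infinite horizon. Theorem 4 shows that the bang-bang property can fail for degree-proportional vaccination.

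In Section 4 we study the switching function and prove that one phase suffices in two natural cases. In Section 5 we construct networks with several phases. We conclude in Section 6.

The longer proofs are in Section 7. The upper bound rests on a rigidity property of generating functions: if the logarithm has many inflection points close together, then the function is exponentially close to a Poisson generating function near them.

## 2 Model setting and notation

**Dynamics.** Let $\mu$ be the degree measure of the initially susceptible nodes. We assume throughout that $\sum_k k^5\mu(k)<\infty$ and that $\mu(k)>0$ for some $k\ge2$. The contagion and recovery rates are $r,\gamma>0$.

A susceptible node of degree $k$ is vaccinated at rate $\xi(k)\pi_t$. Here $\xi\ge0$ is nondecreasing and grows at most linearly, and the control $\pi$ is measurable with values in $[0,\nu]$. Put
$$g(\alpha,\theta)=\sum_k\mu(k)\alpha^k\theta^{\xi(k)},\qquad \psi=g(\cdot,1),\qquad f=\psi',\qquad u=f'/f .$$
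The limit equations of [6] are
$$\begin{aligned}
&\dot\alpha=-rp^I\alpha,\qquad \dot\theta=-\pi\theta,\qquad \dot I=-\gamma I+rp^I\alpha g_\alpha,\\
&\dot p^S=rp^Ip^S\Big(1-\frac{\alpha g_{\alpha\alpha}}{g_\alpha}\Big)-\pi\theta p^S\frac{g_{\alpha\theta}}{g_\alpha},\\
&\dot p^I=-\gamma p^I+rp^Ip^S\frac{\alpha g_{\alpha\alpha}}{g_\alpha}-rp^I(1-p^I).
\end{aligned}\tag{1}$$
We write the equation for $p^S$ in the form that follows from [6, Theorem 1]. For affine $\xi$, which covers all our examples, it is the equation in [6, Remark 1]. The vaccination terms of this equation are misprinted in the general display of [6, Proposition 1].

We start from $\alpha_0=\theta_0=1$, $p^I_0=\varepsilon$ and $p^S_0=1-\varepsilon$, with $0<\varepsilon<1$. We write
$$M=r+\gamma,\qquad R_0=\frac rM\,\frac{\psi''(1)}{\psi'(1)}.$$

**Cost.** The planner minimizes $\int_0^T(c_II+c_V\pi g)\,dt$, where $c_I,c_V>0$. We also allow $T=\infty$. Set
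$$\rho=\gamma c_V/c_I .$$
For *uniform* vaccination, $\xi\equiv1$, this is the cost of a dose divided by the mean cost of an infection.

A control is *bang-bang* if it takes values in $\{0,\nu\}$ a.e. It *has $N$ phases* if it equals $\nu\mathbf 1_U$ a.e., where $U$ is a union of $N$ disjoint closed intervals of positive length. It is *immediate* if it equals $\nu\mathbf 1_{[0,\tau]}$ a.e. for some $\tau\ge0$.

**Reduced system.** Multiplying $\mu$ by a constant does not change the optimal controls, so we normalize
$$f(1)=r(1-\varepsilon).$$
By (1), $\alpha p^S/g_\alpha$ is constant, and hence $r\alpha p^S=g_\alpha$. As in [11], we use the variable $z=r\alpha p^I$ and obtain
$$\dot\alpha=-z,\qquad \dot z=z(g_{\alpha\alpha}-M),\qquad\dot\theta=-\pi\theta,\qquad z_0=r\varepsilon. \tag{2}$$
Up to a positive factor and an additive constant, the cost is
$$J_T(\pi)=\int_0^T(wzg_\alpha+\rho\pi g)\,dt,\qquad w_t=1-e^{-\gamma(T-t)},$$
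with $w\equiv1$ if $T=\infty$.

## 3 Results

Optimal controls exist by Lemma 2 below. We begin with two cases in which the question of [6] has a positive answer.

**Theorem 1.** *Every optimal control is immediate in each of the following cases.*

1. *$\rho\le\xi(k)$ for every $k\ge1$ with $\mu(k)>0$, and $T$ is infinite or sufficiently large.*
2. *$\xi\equiv1$ and $\psi'$ is log-convex on $(0,1)$. Here $\rho$ and $T$ are arbitrary.*

The second case includes the Poisson and mixed Poisson degree distributions. For general distributions we have the following bound.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\xi\equiv1$, $T=\infty$ and $\rho>1$, then every optimal control is bang-bang and has at most*
$$C\Big(1+\min\Big\{R_0,\ \log\frac{\rho}{\rho-1}\Big\}\Big)$$
*phases.*

The constant does not depend on $\mu$, $\varepsilon$ or $\nu$. Neither term of the minimum can be improved.

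**Theorem 3.** *Let $\xi\equiv1$, $N\ge1$, $0<\varepsilon\le1/2$ and $1<\rho\le1+e^{-32N}$. There are a degree distribution and rates $r,\gamma$ with $R_0\le7N$, and numbers $\nu_0,T_0>0$, such that every optimal control has exactly $N$ phases whenever $0<\nu\le\nu_0$ and $T_0\le T\le\infty$.*

The degree distribution is a Poisson law conditioned to be congruent to 3 modulo 4.

Let $N^*(R,\rho)$ be the largest number of phases of an optimal control, over all instances with $\xi\equiv1$, $T=\infty$, cost ratio $\rho$ and $R_0\le R$. Theorems 1–3 give, with absolute constants,
$$N^*(R,\rho)\le1\quad(\rho\le1),\qquad 1+N^*(R,\rho)\asymp1+\min\Big\{R,\log\frac\rho{\rho-1}\Big\}\quad(\rho>1).$$

**Theorem 4.** *Let $\xi(k)=k$ and $0<\varepsilon\le1/3$. There are a degree distribution on $\{2,3\}$, rates with $R_0>1$, and a cost ratio $\rho$ with the following property. For every sufficiently large $\nu$ there is $T_0$ such that, for $T_0\le T\le\infty$, every optimal control satisfies $0<\pi_t<\nu$ on a set of positive measure.*

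Thus [6, Proposition 4] does not hold as stated. Its proof uses that the Hamiltonian is affine in the control, but the coefficient of the control can vanish on a set of positive measure.

## 4 The optimal control problem

In this section, constants may depend on the model but not on $\pi$, $\nu$ or $T$.

**Lemma 1.** *For every control,*
$$z+g_\alpha+\gamma\le M\alpha. \tag{3}$$
*In particular $a:=\lim\alpha_t\ge\gamma/M$. Moreover, $z_t\le Ce^{-ct}$ and $g_{\alpha\alpha}(a,\theta_\infty)\le M-c$ for some $c,C>0$.*

*Proof.* The quantity $z+g_\alpha-M\alpha$ starts at $-\gamma$ and has derivative $-\pi\theta g_{\alpha\theta}\le0$. This gives (3).

Since $\int z\le1$, we have $z_t\le z_0/2$ for some $t\le2/z_0$. The derivative $g_{\alpha\alpha}-M$ of $\log z$ is nonincreasing, so it is at most $-\frac12z_0\log2$ after time $2/z_0$. Together with $z\le M$, this proves the rest. ∎

**Lemma 2.** *Optimal controls exist. There is $t_0$, independent of $\nu$ and $T$, such that all of them vanish a.e. after $t_0$.*

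*Proof.* Let $T>t_0$, and compare $\pi$ with $\tilde\pi=\pi\mathbf 1_{[0,t_0]}$. Put $\Delta=\int_{t_0}^T\pi g$ and $D=\int_{t_0}^T|z-\tilde z|\le2$. We may assume $0<\Delta<\infty$.

The weights $\alpha^k\theta^{\xi(k)}$ are nonincreasing in $k$. Chebyshev's sum inequality therefore gives $\theta g_{\alpha\theta}+\theta g_{\alpha\alpha\theta}\le Cg$ for $\alpha\ge\gamma/M$. Since $\alpha$ decreases,
$$0\le g_{\alpha\alpha}(\alpha_t,\theta_{t_0})-g_{\alpha\alpha}(\alpha_t,\theta_t)\le\int_{t_0}^t\pi_s\theta_sg_{\alpha\alpha\theta}(\alpha_s,\theta_s)\,ds\le C\Delta,$$
and likewise for $g_\alpha$. Also $|\alpha-\tilde\alpha|\le D$. Hence the values of $g_\alpha$ and $g_{\alpha\alpha}$ along the two trajectories differ by at most $C(D+\Delta)$.

By (2) and Lemma 1,
$$|z-\tilde z|\le\max(z,\tilde z)\,|\log z-\log\tilde z|\le Cte^{-ct}(D+\Delta).$$
So $D=o(1)\Delta$ as $t_0\to\infty$, and the infection costs differ by $o(1)\Delta$. The truncation saves $\rho\Delta$ in vaccination cost. It is therefore a strict improvement if $t_0$ is large.

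The controls supported on $[0,t_0]$ form a weak-* compact set. Weak-* convergence in this set implies uniform convergence of $\theta$, and hence locally uniform convergence of $\alpha$ and $z$. By Lemma 1, $J_T$ is continuous on it. ∎

We use the maximum principle in the following form [4]. Consider a problem on a finite time interval with $C^1$ data, fixed initial state and free endpoint. An optimal control minimizes the Hamiltonian a.e., where the costate solves the adjoint equation and ends at the gradient of the terminal cost.

**Proposition 1.** *For an optimal control $\pi$ there are $C^1$ functions $\sigma,\lambda$ such that $\pi=\nu$ a.e. on $\{\sigma>0\}$, $\pi=0$ a.e. on $\{\sigma<0\}$, and*
$$\dot\sigma=-z\,(w\theta g_{\alpha\theta}+\lambda\theta g_{\alpha\alpha\theta}-\rho g_\alpha),\qquad \sigma_T=-\rho g(\alpha_T,\theta_T)<0. \tag{4}$$
*The function $\lambda$ is nonnegative and nonincreasing. If $T=\infty$, terminal values mean limits, and*
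$$\dot\lambda=-\frac{\nu\sigma_+}{z},\qquad\lambda_\infty=\frac{g_\alpha(a,\theta_\infty)}{M-g_{\alpha\alpha}(a,\theta_\infty)}>0. \tag{5}$$

*Proof.* Let $(q_1,\lambda,q_2)$ be the costate of $(\alpha,z,\theta)$. The Hamiltonian is $zQ-\pi\sigma$, where
$$Q=wg_\alpha-q_1+\lambda(g_{\alpha\alpha}-M),\qquad\sigma=\theta q_2-\rho g .$$
The adjoint equations give the differential equation in (4), together with
$$\dot\lambda=-Q,\qquad \frac d{dt}(zQ)=\dot wzg_\alpha+\pi\dot\sigma. \tag{6}$$
By the minimum condition, $\pi\dot\sigma$ is a.e. the derivative of $\nu\sigma_+$.

If $T<\infty$, the costate and $w$ vanish at $T$, so $Q_T=0$ and $\sigma_T=-\rho g$. Since $\dot w\le0$, (6) gives $zQ\ge\nu\sigma_+\ge0$. Thus $\lambda$ decreases to $0$.

If $T=\infty$, fix $t_1>t_0$. On $[0,t_1]$, the control is optimal for the problem whose terminal cost is that of letting the epidemic finish without vaccination. This cost is
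$$\Psi(\alpha,z,\theta)=g(\alpha,\theta)-g(a,\theta),\qquad\text{where}\quad g_\alpha(a,\theta)-Ma=z+g_\alpha(\alpha,\theta)-M\alpha,\quad a<\alpha .$$
By Lemma 1 and the implicit function theorem, $\Psi$ is smooth near the endpoint. Its gradient gives, at time $t_1$, the values $\lambda=\lambda_\infty$, $Q=0$ and
$$\sigma=\big[\theta g_\theta+\lambda_\infty\theta g_{\alpha\theta}\big]_{a}^{\alpha}-\rho g(\alpha,\theta), \tag{7}$$
where the bracket is an increment in the first variable.

We have $\sigma\le0$ on $[t_0,t_1]$, so (6) yields $zQ=\nu\sigma_+$ throughout. This proves (5). On $[t_0,t_1]$ we then have $Q=0$, $\lambda=\lambda_\infty$ and (7). The costate therefore does not depend on $t_1$, and (7) gives the limit in (4). ∎

Without vaccination, the limit $a_0$ of $\alpha_t$ is the unique root in $(0,1)$ of
$$f(a_0)+\gamma=Ma_0.\qquad\text{Put}\quad\lambda^0=\frac{f(a_0)}{M-f'(a_0)}. \tag{8}$$
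Let $\sigma^0(\alpha)$ denote (7) with $\theta=1$, $a=a_0$ and $\lambda_\infty=\lambda^0$. By (4) and (6), the switching function of the zero control for $T=\infty$ is $\sigma^0(\alpha_t)$.

**Lemma 3.** *Let $\pi^n$ be optimal for $(\nu_n,T_n)$, where $\nu_n\to\nu\in[0,\infty)$ and $T_n\to\infty$; we allow $T_n=\infty$. Along a subsequence, $\pi^n$ converges weak-\* to an optimal control for $(\nu,\infty)$. The states, $\sigma^n$ and $\dot\sigma^n$ converge locally uniformly to those of the limit.*

*Proof.* Compactness and convergence of states and costs follow as in Lemma 2. Comparing $\pi^n$ with $\min(\tilde\pi,\nu_n)$, for any admissible $\tilde\pi$ supported on $[0,t_0]$, shows that the limit is optimal.

Fix $t_1>t_0$. For finite $T>t_1$, the costate at $t_1$ is the gradient of the remaining cost without vaccination. After integration by parts, this cost is
$$\Psi_T=w_{t_1}g(\alpha_{t_1},\theta)-\int_{t_1}^T\gamma e^{-\gamma(T-t)}g(\alpha_t,\theta)\,dt .$$
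Here $\alpha_t$ solves the scalar equation $\dot\alpha=g_\alpha(\alpha,\theta)-M\alpha-\text{const}$. It tends to the equilibrium $a$, at which the right-hand side has negative derivative.

Consequently $\alpha_t\to a$ in $C^1$ as a function of the state at $t_1$, locally uniformly, and so $\Psi_T\to\Psi$ in the same sense. The costates at $t_1$ therefore converge. The adjoint system is linear, with coefficients affine in $\pi$, so they converge uniformly on $[0,t_1]$. Finally, (4) gives the convergence of $\dot\sigma^n$. ∎

*Proof of Theorem 1.* In the first case, $\theta g_{\alpha\theta}\ge\rho g_\alpha$ and $g_{\alpha\alpha\theta}>0$. For $T=\infty$, (4) and (5) give $\dot\sigma<0$. By Lemma 3, $\dot\sigma<0$ on $[0,t_0]$ also for all large $T$.

In the second case,
$$\dot\sigma=-z\theta f(\alpha_t)\,\big(w-\rho+\lambda u(\alpha_t)\big),$$
and the last factor is nonincreasing in time. If $\sigma_t\ge0$ and $\dot\sigma_t\ge0$, then $\sigma$ stays nonnegative, contrary to (4). Hence $\dot\sigma<0$ wherever $\sigma\ge0$, and the control is immediate. ∎

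## 5 Networks with several phases

Let $\xi\equiv1$. Then
$$\sigma^0(\alpha)=\lambda^0\big(f(\alpha)-f(a_0)\big)-(\rho-1)\psi(\alpha)-\psi(a_0). \tag{9}$$
For small $\nu$, this function determines the phases of the global optimum. A related linearization, for a small vaccine supply, is used in [16].

**Lemma 4.** *Suppose that the zeros of $\sigma^0$ in $[a_0,1]$ are simple, that $\sigma^0(1)\ne0$, and that $\{\sigma^0>0\}\cap[a_0,1]$ has $N$ components. Then every optimal control has exactly $N$ phases, provided that $\nu>0$ is small and $T\le\infty$ is large.*

*Proof.* Since $\sigma^0(a_0)<0$, we can choose $t_1>t_0$ beyond the last zero of $\sigma^0(\alpha_t)$ along the uncontrolled trajectory. By Lemma 3, $\sigma$ tends to this function in $C^1[0,t_1]$ as $\nu\to0$ and $T\to\infty$. It therefore has the same number of zeros and the same sign pattern. After $t_1$ the control vanishes. ∎

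### 5.1 A bimodal example

Two phases already occur for moderate parameters. Take
$$\psi(\alpha)=0.9\alpha^2+0.1\alpha^{20},\qquad\varepsilon=1/153,\qquad r=3.825,\qquad\gamma=0.225,\qquad\rho=1.2 .$$
Up to errors below $10^{-15}$, we have $a_0=0.1$, $\lambda^0=0.08$ and
$$\sigma^0(\alpha)=-0.0234+0.144\,\alpha-0.18\,\alpha^2+0.16\,\alpha^{19}-0.02\,\alpha^{20}.$$
Its signs at $a_0,\ 0.4,\ 0.75,\ 1,\ +\infty$ are $-,+,-,+,-$. By Descartes' rule, the four resulting roots are simple and there are no other positive roots. For small $\nu$ and large $T$, the planner therefore vaccinates at the start, stops, and later resumes.

The formula behind this is
$$(\sigma^0)'(\alpha)=\sum_k\mu(k)\,k\alpha^{k-1}\Big(\frac{\lambda^0(k-1)}{\alpha}-(\rho-1)\Big).$$
As $\alpha$ decreases, the weight moves to low degrees, which lowers the average of the bracket. The factor $1/\alpha$ acts in the opposite direction. It reflects that the neighbors of a node which has escaped infection are more likely to be susceptible themselves. For Poisson degrees the two effects cancel. We now perturb the Poisson law so that they alternate.

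### 5.2 Proof of Theorem 3

Since $\pi$ denotes the control, we write $\varpi=3.14159\ldots$. Let $L=2\varpi N$ and
$$\psi(\alpha)=\sinh L\alpha-\sin L\alpha=2\sum_{k\equiv3\ (\mathrm{mod}\ 4)}\frac{(L\alpha)^k}{k!}.$$
Then $r=f(1)/(1-\varepsilon)\in[Le^L/4,\,Le^L]$. For any $\gamma$ we have $R_0<L\coth(L/2)<7N$.

*Step 1: Choice of $\gamma$.* For $0<a\le e^{-2L}$ we have
$$L^3a^2\le f(a)\le2L^3a^2<ra,\qquad f'(a)<1 .$$
Put $\gamma=(ra-f(a))/(1-a)>0$. Then $a_0=a$ by (8), and $r\le M\le2r$.

The number $L\lambda^0$ depends continuously on $a$ and tends to $0$ with $a$. At $a=e^{-2L}$ it is at least $L^3e^{-5L}/2\ge e^{-32N}$. We can thus choose $a$ so that $L\lambda^0=\rho-1$.

*Step 2: The switching function.* With this choice, (9) becomes
$$\sigma^0(\alpha)=L\lambda^0\big(h(L\alpha)-\kappa\big),\qquad h(x)=e^{-x}+\sin x-\cos x,$$
where $L\kappa=f(a)+\psi(a)/\lambda^0$. We have $\psi(a)\le af(a)$, $f(a)/\lambda^0\le M$ and $f(a)\le Ma$. Hence $0<\kappa\le2Ma/L\le4e^{-L}<1$.

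*Step 3: Its zeros.* If $x>0$ and $h(x)=\kappa$, then $|\sin x-\cos x|<1$. So $x$ lies in one of the intervals $(j\varpi,(j+\frac12)\varpi)$. On each of them $|\sin x+\cos x|>1$, and therefore $h'\ne0$. At the two endpoints, $h-\kappa$ has opposite signs.

Thus $h-\kappa$ has exactly $2N$ zeros in $(0,L)$, all simple, and it is negative at $0$ and at $L$. The first zero exceeds $La$, because $La<\varpi/2$ and $\sigma^0(a)<0$. Lemma 4 finishes the proof. ∎

## 6 Conclusion

For uniform vaccination over an infinite horizon, a single phase is guaranteed on every network when a dose costs no more than an infection. As $\rho$ decreases to 1, the largest possible number of phases grows like $\log\frac1{\rho-1}$, and it is at most linear in $R_0$.

In this setting a large number of phases brings little gain. An optimal control for cost ratio 1 is immediate by Theorem 1. The costs $J_\infty$ for the ratios 1 and $\rho>1$ differ by a factor of at most $\rho$, so this control is within a factor $\rho$ of the optimum. By Theorem 2, that factor is $1+O(e^{-cN})$ when the optimum has a large number $N$ of phases.

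We have not optimized the constants, and the examples of Theorem 3 have $\gamma/r$ exponentially small in $N$. Outside the cases of Theorem 1, we give no upper bound for finite horizons or for degree-dependent vaccination.

## 7 Proofs

In Sections 7.1–7.3 we fix an optimal control with $\xi\equiv1$, $T=\infty$ and $\rho>1$. By Theorem 1 we may assume that the analytic function $u$ is not constant. Equation (4) reads
$$\dot\sigma_t=z_t\theta_tf(\alpha_t)\lambda_t\,\big(b_t-u(\alpha_t)\big),\qquad b_t=\frac{\rho-1}{\lambda_t}. \tag{10}$$

By (5), $b_t$ is nondecreasing, and it is constant on any interval where $\sigma\le0$. On such an interval $\dot\sigma$ has at most countably many zeros, so $\sigma<0$ and $\pi=0$ a.e. To prove Theorem 2 it thus suffices to bound the number of components of $U=\{\sigma>0\}$.

Write $b=b_\infty$ and $M'=M/\theta_\infty$. Then
$$\frac1{\lambda_\infty}=\frac{M'-f'(a)}{f(a)},\qquad M'\ge\frac{f(a)}a,\qquad M'\ge\frac{f(1)-f(a)}{1-a}. \tag{11}$$
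The first inequality comes from (3). For the second, integrating (2) gives $0=z_0+\int z(\theta f'-M)\,dt$, and we use $\theta\ge\theta_\infty$.

### 7.1 From phases to inflection points

**Lemma 5.** *Suppose that $U$ has at least $N\ge2$ components. There are $a<\alpha_*<\hat\alpha<1$ such that $u'$ has at least $2N-4$ zeros in $(\hat\alpha,1)$, and*
$$u(\hat\alpha)\le b\le u(\alpha_*),\qquad\int_a^{\alpha_*}(u-b)f\,d\alpha=\frac{\rho\,\psi(a)}{\lambda_\infty}. \tag{12}$$

*Proof.* Choose components $U_1<\dots<U_N$, and put $v(t)=u(\alpha_t)$. For $i\ge2$, $\sigma$ vanishes at both ends of $U_i$. So there are $s_i<s_i'$ in $U_i$ with $\dot\sigma(s_i)>0>\dot\sigma(s_i')$. By (10),
$$v(s_i)<b_{s_i}\le b_{s_i'}<v(s_i').$$
Hence $\dot v>0$ somewhere in $(s_i,s_i')$.

Let $s$ be the right endpoint of $U_{i-1}$. Then $\sigma_s=0$ and $v(s)\ge b_s$. If $v\ge v(s)$ on $[s,s_i]$, then (5) and (10) give, with constants depending on the trajectory,
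$$\dot\sigma_t\le C_1(b_t-b_s)\le C_2\int_s^t\sigma_+ .$$
Gronwall's lemma would force $\sigma(s_i)\le0$. Hence $\dot v<0$ somewhere in $(s,s_i)$.

We have found $2N-3$ alternating signs of $\dot v$ before $s_N$. Take $\hat\alpha=\alpha_{s_N}$, so that $u(\hat\alpha)<b$.

Finally, let $\tau=\sup U$ and $\alpha_*=\alpha_\tau$. Then $\sigma_\tau=0$ and $\dot\sigma_\tau\le0$, so $b\le u(\alpha_*)$. After $\tau$, both $\theta$ and $\lambda$ are constant. Integrating (10) up to $\sigma_\infty=-\rho\theta_\infty\psi(a)$ gives the identity. ∎

### 7.2 Rigidity of generating functions

Write $f=\sum_jf_j\alpha^j$. Under $\mathbb P_\alpha$, let $X,Y$ be independent with law $f_j\alpha^j/f(\alpha)$, and let $W=X+Y$. Then
$$m(\alpha):=\mathbb E_\alpha X=\alpha u(\alpha),\qquad\operatorname{Var}_\alpha X=\alpha m'(\alpha)=m(\alpha)+\alpha^2u'(\alpha). \tag{13}$$
So $m$ is nondecreasing, and the zeros of $u'$ are the points where the variance equals the mean.

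Fix $A=4e^{12}$ and $\delta=1/(12A)$. Below, $k_0\ge16/\delta$ is a sufficiently large absolute integer.

**Lemma 6.** *Let $k\ge k_0$ and $B\ge1$. Suppose that $u'$ vanishes at $0<\beta_0<\dots<\beta_{2k}<1$ and that $m(\beta_{2k})\le2B$. Put $\beta=\beta_k$, and let $0<\ell<1$ satisfy $B\ell\le\delta k$ and $(1-\ell)\beta\le\beta_0$. Then, on $[(1-\ell)\beta,\beta]$,*
$$\beta^2|u'|\le2^{-k}B,\qquad\beta u\le3B .$$

*Proof.* Let $F=ff''-f'^2=f^2u'$. We have
$$2\alpha^2F(\alpha)=\sum_{i,j}f_if_j\big[(i-j)^2-(i+j)\big]\alpha^{i+j}. \tag{14}$$

*Step 1: The upper zeros bound the moments.* Let $c=k/12$, and let $\mathbb P_{\alpha,j}$ be $\mathbb P_\alpha$ reweighted by $(W+c)^j$. The mean $\omega_j(\alpha)=\mathbb E_{\alpha,j}W$ is nondecreasing in $\alpha$.

Under $\mathbb P_{\alpha,j}$ we have $\operatorname{Cov}(X,Y)\le0$. This is the standard argument for reverse rule kernels [8]. Write twice the covariance as $\mathbb E[(X-X')(Y-Y')]$, with an independent copy $(X',Y')$, and use
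$$(x+y+c)(x'+y'+c)\le(x+y'+c)(x'+y+c)\qquad(x<x',\ y<y').$$

The operator $\alpha\frac d{d\alpha}+c=\alpha^{1-c}\frac d{d\alpha}\alpha^c$ multiplies $\alpha^n$ by $n+c$. Apply it repeatedly to (14), and use Rolle's theorem starting from $\beta_k,\dots,\beta_{2k}$. We obtain points $\beta_{2k}=x_0\ge x_1\ge\dots\ge x_k\ge\beta$ such that
$$\mathbb E_{x_j,j}(X-Y)^2=\omega_j(x_j).$$
Under $\mathbb P_{x_j,j}$, negative correlation then gives $\operatorname{Var}W\le\operatorname{Var}(X-Y)=\omega_j(x_j)$. Therefore, for $j<k$,
$$\omega_{j+1}(x_{j+1})\le\omega_{j+1}(x_j)=\omega_j(x_j)+\frac{\operatorname{Var}_{x_j,j}W}{\omega_j(x_j)+c}\le\Big(1+\frac1c\Big)\omega_j(x_j).$$
Since $\omega_0(x_0)\le4B$, we get $\omega_j(\beta)\le AB$ for all $j\le k$. It follows that
$$\mathbb E_\beta W^{k+1}\le\mathbb E_\beta[W(W+c)^k]=\omega_k(\beta)\prod_{j<k}\big(c+\omega_j(\beta)\big)\le AB\Big(\frac k{12}+AB\Big)^k. \tag{15}$$

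*Step 2: The lower zeros make $F$ small.* The terms of (14) with $i+j\le1$ vanish. Split the other terms as $F=F_+-F_-$, where $F_+$ carries the factor $(i-j)^2$ and $F_-$ the factor $i+j$.

Both are power series with nonnegative coefficients. Their divided differences are therefore nonnegative and nondecreasing in each node. Since $F$ vanishes at $\beta_0,\dots,\beta_k$, for $0\le\alpha\le\beta$ we have
$$0\le F_\pm[\beta_0,\dots,\beta_{k-1},\alpha]\le F_+[\beta_0,\dots,\beta_k]=F_-[\beta_0,\dots,\beta_k]\le\frac{F_-^{(k)}(\beta)}{k!}\le\frac{f(\beta)^2\,\mathbb E_\beta W^{k+1}}{\beta^{k+2}\,k!}.$$
Newton's formula reads $F(\alpha)=F[\beta_0,\dots,\beta_{k-1},\alpha]\prod_{i<k}(\alpha-\beta_i)$. With (15) and $k!\ge(k/e)^k$, it gives on $[(1-\ell)\beta,\beta]$
$$\beta^2|F|\le ABf(\beta)^2\Big(\frac{e\ell}{12}+\frac{eAB\ell}k\Big)^k\le ABf(\beta)^2\Big(\frac e6\Big)^k .$$

*Step 3: Division by $f^2$.* We have $\beta u(\beta)\le2B$. Consider the largest subinterval ending at $\beta$ on which $\beta u\le3B$. On it $f\ge e^{-3\delta k}f(\beta)$, so
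$$\beta^2|u'|\le AB\,(e^{1+6\delta}/6)^k\le2^{-k}B$$
for $k\ge k_0$. This gives $\beta u\le2B+2^{-k}B<3B$ there. By continuity, the subinterval is all of $[(1-\ell)\beta,\beta]$. ∎

We next show that such a flat interval cannot reach the final value $a$.

**Lemma 7.** *In the setting of Lemma 5, let $k\ge k_0$ and $B\ge1$. Let $\beta_0<\dots<\beta_{2k}$ be zeros of $u'$ in $(\hat\alpha,1)$ at which $B\le1+m<2B$. Then $B(1-a/\beta_k)>\delta k$.*

*Proof.* Suppose not. Then Lemma 6 applies on $[a,\beta]$, with $\beta=\beta_k$ and $\ell=1-a/\beta$. On this interval,
$$u-b\le u-u(\hat\alpha)\le2^{-k}B\ell/\beta,\qquad f\le e^{3\delta k}f(a).$$
By Jensen's inequality, $\psi(a)\ge af(a)\,\mathbb E_a[1/(1+X)]\ge af(a)/(2B)$. Inserting these bounds in (12), and using $B\ell\le k$ and $k\ge k_0$, we obtain
$$\frac a{\lambda_\infty}\le2^{1-k}e^{3\delta k}(B\ell)^2<\min\Big\{\frac12,\frac{B\ell}{32}\Big\}. \tag{16}$$

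By (11), $a/\lambda_\infty\ge1-m(a)$, so $\beta u(a)\ge m(a)>1/2$. Lemma 6 also gives $\beta u(a)\ge m(\beta)-2^{-k}B\ell\ge B-3/2$. Together these imply $\beta u(a)\ge B/4$. Hence
$$\frac{f''(a)}{f(a)}=u(a)^2+u'(a)\ge\frac{u(a)^2}2 .$$

Since $f''$ is nondecreasing, the last inequality of (11) gives $M'-f'(a)\ge\frac12(1-a)f''(a)$. Also $1-a\ge\beta\ell$. Therefore
$$\frac a{\lambda_\infty}\ge\frac\ell4\,m(a)\,\beta u(a)\ge\frac{B\ell}{32},$$
which contradicts (16). ∎

### 7.3 Proof of Theorem 2

In this proof $C$ denotes absolute constants. Suppose that $U$ has at least $N\ge3$ components, and fix $2N-4$ zeros given by Lemma 5. For $\alpha>a$ put
$$K(\alpha)=(\alpha-a)u(\alpha)=\Big(1-\frac a\alpha\Big)m(\alpha),\qquad Z(\alpha)=\frac{f(\alpha)}{\alpha-a}.$$
The function $K$ is nondecreasing. By (12), $bf(a)(\alpha_*-a)\le f(\alpha_*)$ and $bf(a)\le f'(\alpha_*)$. Convexity of $f$ then gives
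$$bf(a)\le Z(\alpha)\qquad\text{for }\alpha\ge\alpha_*. \tag{17}$$

*Step 1: Dyadic blocks.* For $B=1,2,4,\dots$, let $n_B$ be the number of chosen zeros at which $B\le1+m<2B$. Let $B_1<B_2<\cdots$ be the values with $n_B>0$. Discard those of $B_1,\dots,B_9$ for which $n_B\le2k_0$. This discards at most $18k_0$ zeros.

For each remaining $B$ we construct an interval $\mathcal I_B=[\alpha',\beta]\subset(a,1)$, with $\alpha'=(1-\ell_B)\beta$, such that
$$n_B\le CB\ell_B,\qquad \frac B4\le m\le2B\ \text{ on }\mathcal I_B,\qquad K(\alpha')\ge2,\qquad bf(a)\le18Z(\alpha'). \tag{18}$$

*Step 2: Blocks with $n_B>2k_0$.* Let $k=\lfloor(n_B-1)/2\rfloor$, and choose zeros $\beta_0<\dots<\beta_{2k}$ in the block. Set $\beta=\beta_k$ and $\ell_B=\delta k/(2B)$. Lemma 7 gives $2\ell_B<1-a/\beta<1$. Hence $B>\delta k\ge16$ and $1-a/\alpha'\ge\ell_B$.

If $\alpha'>\beta_0$, then $m\ge B-1$ on $\mathcal I_B$. Otherwise Lemma 6 applies on $\mathcal I_B$. Then $\beta u$ varies by at most 1 there, and $m\ge(B-2)/2$. In both cases $m\ge B/4$, and so $K(\alpha')\ge\delta k/8\ge2$.

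The last property in (18) follows from (17) unless $\alpha'<\alpha_*$. In that case $\alpha'<\beta_0$, so Lemma 6 applies and $\alpha_*\in\mathcal I_B$. It gives $b\le u(\alpha_*)\le2u(\alpha')$ and, by (13), $\operatorname{Var}_{\alpha'}X\le2m(\alpha')$. Chebyshev's inequality for the event $X<m(\alpha')/2$ yields
$$\frac{f(a)}{f(\alpha')}=\mathbb E_{\alpha'}\Big(\frac a{\alpha'}\Big)^X\le\frac8{m(\alpha')}+e^{-K(\alpha')/2}\le\frac9{K(\alpha')}.$$
Thus $bf(a)\le18Z(\alpha')$.

*Step 3: Blocks $B=B_i$ with $i\ge10$ and $n_B\le2k_0$.* First let $\beta$ be a zero in any block $B$. By (13), $\mathbb E_\beta X^2=m(\beta)(1+m(\beta))$. For $1-\frac1{4B}\le q\le1$ we get
$$m(q\beta)\ge\mathbb E_\beta[Xq^X]\ge\mathbb E_\beta X-(1-q)\,\mathbb E_\beta X^2\ge\frac{m(\beta)}2. \tag{19}$$
Apply this to a zero $\tilde\beta$ in the block $B_4$. Since $m(a)<2B_1-1<m(\tilde\beta)/2$, it forces $1-a/\tilde\beta>1/(4B_4)$.

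Now take any zero $\beta$ in $B=B_i$, and set $\ell_B=1/(4B)$. By (19), $m\ge B/4\ge16B_4$ on $\mathcal I_B$. Hence $\alpha'>\tilde\beta>\alpha_*$ and $K(\alpha')\ge4$. With (17), this proves (18).

*Step 4: The bound in terms of $R_0$.* We now have $N\le C+C\sum B\ell_B$, where the sum is over the remaining blocks. By Lemma 1, $\ell_B\le1-a\le r/M$. Also $\sum B\le2(1+m(1))$. Hence $\sum B\ell_B\le2+2R_0$.

*Step 5: The bound in terms of $\rho$.* We may assume that some block remains. Let $\alpha'$ be the smallest of the left endpoints. By (18), each point lies in at most four of the intervals, so
$$\sum B\ell_B\le4\sum\int_{\mathcal I_B}u\,d\alpha\le16\log\frac{f(1)}{f(\alpha')}. \tag{20}$$
If $f(1)<2f(a)$, we are done. Otherwise (11) gives $Z(1)\le2M'$.

On $[\alpha',1]$ we have $(\log Z)'=u(1-1/K)\ge u/2$. Moreover $f'(a)\le Z(\alpha')$ by convexity. So (11) and (18) give
$$(\rho-1)M'=bf(a)+(\rho-1)f'(a)\le18\rho\,Z(\alpha').$$
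Combining these bounds,
$$\frac{f(1)}{f(\alpha')}\le\Big(\frac{Z(1)}{Z(\alpha')}\Big)^2\le\Big(\frac{36\rho}{\rho-1}\Big)^2 .$$
Together with (20), this finishes the proof. ∎

### 7.4 Proof of Theorem 4

Now $g(\alpha,\theta)=\psi(\alpha\theta)$. Put
$$q=\frac{1-\varepsilon}\varepsilon\ge2,\qquad\chi=\frac{q^2}{2(1+q)},\qquad\rho=2+2\chi>3 .$$
For a small $\eta\in(0,2/3)$, take
$$\psi(\alpha)=\alpha^2+\eta\alpha^3,\qquad r=\frac{2+3\eta}{1-\varepsilon},\qquad\gamma=\eta^2 .$$
Then $R_0=1+\frac32\eta+O(\eta^2)>1$, and $M\to2+2/q$ as $\eta\to0$.

*Step 1: The zero control is not optimal.* Let $T=\infty$. By (8), $a_0\to0$ and $\lambda^0/a_0\to q$ as $\eta\to0$. For fixed $x>1$, (7) gives
$$\frac{\sigma^0(xa_0)}{2a_0^2}\longrightarrow2q(x-1)-1-\chi x^2 .$$
At $x=q/\chi$ the limit equals 1. By Proposition 1, for small $\eta$ the zero control is not optimal when $\nu=1$. So some control $\bar\pi\le1$ satisfies $J_\infty(\bar\pi)<J_\infty(0)$.

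*Step 2: No immediate control is optimal for large $\nu$.* Lowering $\theta$ instantaneously from 1 to $\vartheta\in[0,1]$ at time zero has total cost
$$j(\vartheta)=\rho\int_\vartheta^1\frac{\psi(s)}s\,ds+\psi(\vartheta)-\psi(a\vartheta),\qquad\text{where}\quad Ma-\vartheta f(a\vartheta)=\gamma+f(1)-\vartheta f(\vartheta).$$
By the implicit function theorem, $j$ is smooth in $(\vartheta,\eta)$ near $[0,1]\times\{0\}$.

At $\eta=0$, with $v=1-\vartheta^2$, we have $a=qv/(1+qv)$. Since $(1+qv)^2\ge4(1+q)v(1-v)$,
$$j(\vartheta)-j(1)=\chi v-\frac{q^2v^2(1-v)}{(1+qv)^2}\ge\frac{\chi v}2 .$$
The quotient $(j(\vartheta)-j(1))/(1-\vartheta)$ extends continuously to $\vartheta=1$, jointly in $(\vartheta,\eta)$. It therefore stays positive on $[0,1]$ for small $\eta$. Fix such an $\eta$ that also satisfies Step 1. Then $j\ge j(1)=J_\infty(0)$.

Consider immediate controls with $\nu_n\to\infty$. Along a subsequence, $\theta^n_\infty\to\vartheta$ for some $\vartheta$, and then $\theta^n_t\to\vartheta$ for each $t>0$. By Lemma 1, the infection costs converge to $\psi(\vartheta)-\psi(a\vartheta)$. With $s=\theta^n_t$ as integration variable, the vaccination costs converge to $\rho\int_\vartheta^1\psi(s)\,ds/s$.

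The total costs thus tend to $j(\vartheta)>J_\infty(\bar\pi)$. Hence, for all large $\nu$, no immediate control is optimal when $T=\infty$. Fix such a $\nu$ with $\nu\ge6M/(\eta a_0)$. Weak-* limits of immediate controls supported on $[0,t_0]$ are immediate, so by Lemma 3 the same holds for all large $T$.

*Step 3: A lower bound on $\alpha\theta$.* Since $\rho>3$, we have $\rho g\ge\theta g_\theta$. Therefore $J_\infty(\pi)\ge\psi(1)-\psi(a\theta_\infty)$, while $J_\infty(0)=\psi(1)-\psi(a_0)$. An optimal control for $T=\infty$ thus satisfies $a\theta_\infty\ge a_0$. By Lemma 3, for all large $T$ every optimal control satisfies
$$s_t:=\alpha_t\theta_t\ge a_0/2\qquad\text{on }[0,t_0].$$

*Step 4: Full rate is used only at the start.* Put $\Lambda=\lambda/\alpha\ge0$. Equation (4) becomes $\dot\sigma=-zs^2E/\alpha$, where
$$E=2(2w-\rho+2\Lambda)+3\eta sG,\qquad G=3w-\rho+6\Lambda .$$
At a zero of $E$,
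$$G=\frac{2(w+4\Lambda)}{2+3\eta s}\ge\frac{w+4\Lambda}2 .$$
We have $\dot w\le0$. By (3) and Proposition 1, $\dot\Lambda\le M\Lambda$. When $\pi=\nu$, also $\dot s\le-\nu s$. Thus, at a time in $[0,t_0]$ where $E=0$ and $\dot\theta=-\nu\theta$,
$$\dot E\le16M\Lambda-\tfrac32\eta\nu s\,(w+4\Lambda)<0. \tag{21}$$

Suppose that $\sigma$ vanishes at both ends of a component of $\{\sigma>0\}$. At an interior maximum of $\sigma$ we have $E=0$, and $\pi=\nu$ a.e. nearby. By (21), this point is a strict local minimum, which is absurd. So $\{\sigma>0\}$ is an initial interval, possibly empty.

The derivative of an absolutely continuous function vanishes a.e. on its zero set. Hence $E=\dot E=0$ a.e. on $\{\sigma=0\}$, and (21) shows that $\pi<\nu$ a.e. there.

Up to a null set, $\{\pi=\nu\}$ is therefore an initial interval. An optimal bang-bang control would then be immediate, which Step 2 excludes. ∎
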